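# The oracle complexity of simple bilevel programs with a nonconvex lower level program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many oracle calls are needed to come within distance $\varepsilon\delta$ of an approximate Karush-Kuhn-Tucker (KKT) point of a simple bilevel program, where $\varepsilon$ and $\delta$ are small stationarity and feasibility tolerances. The lower level program is the global minimization of a nonconvex function over an $m$-dimensional cube, with $m$ fixed. The upper level variable ranges over a convex set of arbitrary dimension. We assume that the upper level objective is bounded and that both objectives have bounded gradients and Hessians, and we use no constraint qualification. With $T=\delta^{-1}\varepsilon^{-2}$, the task takes $\Theta(T(\varepsilon\delta)^{-m})$ function and gradient evaluations, or $\Theta(T(\varepsilon\delta)^{-2m/(m+2)})$ global solutions of the lower level program, or $\Theta(T)$ inspections of the entire lower level program. Mixing these operations or randomizing saves at most a constant factor. For $m\ge3$, a smoothing method based on the integral entropy function needs polynomially fewer calls than any method based on evaluations and lower level solutions. We also obtain matching bounds for nonconvex-nonconcave min-max problems.

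**Key Words.** Bilevel program, value function, oracle complexity, integral entropy function, cutting plane method, min-max problem.

**2020 Mathematics Subject Classification.** 90C26, 90C47, 90C60.

## 1 Introduction.

We study the cost of solving the simple bilevel program
$$
\text{(SBP)}\qquad \min\ F(x,y)\quad \text{s.t.}\quad x\in X,\ \ y\in S(x).
$$
Here $X\subseteq\mathbb R^n$ is a given nonempty closed convex set, $Y=[0,1]^m$, and $S(x)$ is the set of global minimizers of $f(x,\cdot)$ on $Y$. We write $V(x)$ for the minimum value. Neither objective is assumed convex. Our only hypothesis is the following normalization.

**Assumption 1.1** *$F$ and $f$ are twice continuously differentiable near $X\times Y$. On $X\times Y$ we have $0\le F\le1$, and the gradients and Hessians of $F$ and $f$ have norm at most $1$.*

Mirrlees [19] showed that replacing the lower level program by its first order condition can lose the solution of (SBP). Ye and Zhu [27] therefore added that condition to the value function constraint of [26], obtaining the combined program
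$$
\text{(CP)}\qquad \min_{(x,y)\in X\times Y} F(x,y)\quad\text{s.t.}\quad f(x,y)-V(x)\le0,\quad 0\in\nabla_yf(x,y)+\mathcal N_Y(y).
$$
Xu and Ye [25] treat (CP) by an augmented Lagrangian method in which $V$ is replaced by the integral entropy function of [16],
$$
\gamma_\rho(x)=-\rho^{-1}\ln\int_Y\exp[-\rho f(x,y)]\,dy .
$$
Their argument for smoothing is that it spares the algorithm a global solution of the lower level program in each iteration. The integral, however, is also a global operation. This raises two questions. How much global work does (CP) require? And is an entropy integral really worth more than a lower level solution?

To make the questions precise, we perturb the KKT conditions used in [25]. By Danskin's theorem, the Clarke generalized gradient of $V$ is $\partial V(x)=\mathrm{co}\{\nabla_xf(x,z):z\in S(x)\}$; see [10].

**Definition 1.1** *A point $(x,y)\in X\times Y$ is an $(\varepsilon,\delta)$-KKT point of* (CP) *if*
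$$
f(x,y)-V(x)\le\delta,\qquad \mathrm{dist}(0,\nabla_yf(x,y)+\mathcal N_Y(y))\le\delta,
$$
*and there are $\mu\ge0$, $\eta\in\mathbb R^m$, $\zeta\in\partial V(x)$ and $\nu\in\mathcal N_{X\times Y}(x,y)$ such that*
$$
\big\|\nabla F(x,y)+\mu\big(\nabla f(x,y)-(\zeta,0)\big)+\nabla(\nabla_yf)(x,y)^T\eta+\nu\big\|\le\varepsilon. \tag{1.1}
$$

As is customary for nonsmooth problems [11], an algorithm is asked for a point close to such a point. We take the distance $\varepsilon\delta$. The algorithm learns about $F$ and $f$ through three kinds of calls.

- An *evaluation* at $(x,y)\in X\times Y$ returns the values and gradients of $F$ and $f$.
- A *solve* at $(x,y)$ returns some $z\in S(x)$, chosen by the oracle, and the evaluations at $(x,y)$ and $(x,z)$.
- A *sweep* at $x$ returns the evaluations at $(x,y)$ for all $y\in Y$.

A sweep determines $V(x)$, $\partial V(x)$, $\gamma_\rho(x)$ and $\nabla\gamma_\rho(x)$, so it models an arbitrary global operation on the lower level program. We count calls only, not the arithmetic between them.

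Put $T=\delta^{-1}\varepsilon^{-2}$. Under Assumption 1.1, for fixed $m$, small $\varepsilon,\delta$ and unrestricted $n$, we prove the following bounds.

| Kind of call | Number of calls |
|---|---|
| evaluations | $\Theta\big(T(\varepsilon\delta)^{-m}\big)$ |
| solves | $\Theta\big(T(\varepsilon\delta)^{-2m/(m+2)}\big)$ |
| sweeps | $\Theta(T)$ |
| evaluations and $(\gamma_\rho,\nabla\gamma_\rho)$, after one solve | $O\big(T(\varepsilon\delta)^{-1}\sqrt{\ln(1/(\varepsilon\delta))}\big)$ |

Theorem 4.1 also shows that no mixture of the first three kinds does better by more than a constant factor.

The factor $(\varepsilon\delta)^{-m}$ is the cost of minimizing one smooth function on $Y$ to accuracy $(\varepsilon\delta)^2$ [20]. Thus, in terms of evaluations, every method must in the worst case pay for order $T$ separate global searches. In terms of calls, on the other hand, the table confirms the preference of [25]: for $m\ge3$, smoothing beats every method that uses evaluations and solves. We do not determine the exact complexity of the last row, nor whether this advantage holds for $m\le2$.

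Earlier complexity bounds for bilevel programs that keep lower level optimality mostly assume a convex lower level program or an error bound; see [9, 15, 18], and [22] for recent lower bounds. General hardness results are given in [5, 9].

Closer to our setting are results on $\min_w\max_z\psi(w,z)$ without concavity in $z$. A nearly $\varepsilon$-stationary point of the max function can be found with $O(\varepsilon^{-4})$ solves [11, 13]. Corollary 3.1 replaces this by the optimal order $\varepsilon^{-(4m+4)/(m+2)}$, which is $\varepsilon^{-8/3}$ for $m=1$. The exponential lower bound in [4] concerns a different task, joint first order stationarity in high dimension.

Our upper bounds for sweeps, evaluations and the entropy function adapt the prox-linear and smoothing techniques of [12]. The main contributions are the upper bound for solves and the lower bound.

The upper bound for solves uses a center of gravity method [20] with a Gaussian form of the entropic barrier [6]. Its exponent $2m/(m+2)$ is familiar from the metric entropy of convex hulls and from Gaussian small ball estimates [2, 14, 24].

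The lower bound builds on the chains of hidden directions in [7] and the smooth progress indicator in [1]. It also uses the idea of [8] of hiding each link of a chain among many functions. To withstand a global solver, we lock each link with a long binary key, of which one solve reveals at most two bits on average.

Section 2 presents the algorithms for a general max function, and Section 3 constructs hard max functions. Section 4 transfers both parts to (CP).

All norms are Euclidean or operator norms. We write $\mathcal N_\Omega$ for the normal cone to a convex set $\Omega$ and co for the convex hull. The constants in $O$, $\Theta$ and $\asymp$ depend only on $m$, and on the order of smoothness $r$ where it appears.

## 2 Algorithms for minimizing a max function

In this section we consider
$$
\text{(P)}\qquad \min_{w\in W}\ \Psi(w):=\max_{z\in Y}\psi(w,z),
$$
where $W$ is a given nonempty closed convex subset of a Euclidean space.

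**Assumption 2.1** *$\psi$ is twice continuously differentiable near $W\times Y$, and $\|\nabla\psi\|\le3$ and $\|\nabla^2\psi\|\le3$ on $W\times Y$.*

Evaluations, solves and sweeps for $\psi$ are defined as before, with maximizers in place of minimizers. The set $\partial\Psi(w)$ is the convex hull of the vectors $\nabla_w\psi(w,z)$ over the maximizers $z$. We put
$$
\mathrm{res}(w):=\mathrm{dist}(0,\partial\Psi(w)+\mathcal N_W(w)).
$$
Fix $h\in(0,\frac12]$. For a current point $w\in W$, let $K:=\{d:w+d\in W,\ \|d\|\le h\}$.

**Definition 2.1** *A step procedure either returns $d\in K$ with $\Psi(w+d)\le\Psi(w)-h^2$ or reports failure. It must not fail if there is $d^*\in K$ with*
$$
\Psi(w+d^*)\le\Psi(w)-10h^2. \tag{2.1}
$$

**Algorithm 2.1** *Choose $w^0\in W$ and set $w:=w^0$.*

1. *Run a step procedure at $w$.*
2. *If it fails, output $w$. If it returns $d$, set $w:=w+d$ and go to Step 1.*

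**Lemma 2.1** *Suppose that $\Psi(w^0)-\inf_W\Psi\le\Delta$. Algorithm 2.1 stops after at most $\Delta h^{-2}+1$ iterations. Its output is within distance $h$ of a point $w'\in W$ with $\Psi(w')\le\Psi(w^0)$ and $\mathrm{res}(w')\le20h$.*

**Proof.** Each successful step decreases $\Psi$ by at least $h^2$, which gives the count. At the output $w$, let $d$ minimize $\Psi(w+d)+10\|d\|^2$ over $K$. The minimum is at most $\Psi(w)$. Since (2.1) has no solution, $\|d\|<h$. Hence $w'=w+d$ satisfies $-20d\in\partial\Psi(w')+\mathcal N_W(w')$. ■

**Lemma 2.2** *There is a step procedure that uses $O(h^{-m})$ evaluations at points $(w,z)$. In particular, one sweep suffices.*

**Proof.** Choose $O(h^{-m})$ grid points $\bar z\in Y$ such that every point of $Y$ is within $h/2$ of one of them. Evaluate the first order Taylor polynomial of $\psi$ about $(w,\bar z)$ at $(w+d,z)$. Let $\ell(d)$ be the maximum of these values over all $\bar z$ and all $z\in Y$ with $\|z-\bar z\|\le h/2$.

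Each Taylor error is at most $\frac32\cdot\frac54h^2$, so $|\ell(d)-\Psi(w+d)|\le2h^2$ on $K$. Let $d$ minimize $\ell$ on $K$. Return $d$ if $\ell(d)\le\ell(0)-5h^2$, and fail otherwise. A returned step decreases $\Psi$ by at least $h^2$, and (2.1) implies $\ell(d)\le\ell(0)-6h^2$. ■

For the procedure based on solves we need three classical facts.

**Lemma 2.3**

(a) [17] *Under a log-concave probability density, a closed halfspace whose boundary contains the mean has probability at most $1-1/e$.*

(b) [23] *Centered jointly Gaussian variables $Z_i$ satisfy $\Pr(|Z_i|\le r_i\ \forall i)\ge\prod_i\Pr(|Z_i|\le r_i)$.*

(c) [3, Chapter 9] *Let $\mathcal G$ be a nondegenerate Gaussian measure and $P$ a polyhedron with nonempty interior. Put $\Lambda_P(\theta)=\ln\int_P\exp[\theta^Tu]\,d\mathcal G(u)$. The convex conjugate $\Lambda_P^*$ has domain $\mathrm{int}\,P$ and is differentiable there. If $\theta=\nabla\Lambda_P^*(d)$, then $d$ is the mean of the probability measure on $P$ proportional to $\exp[\theta^Tu]\,d\mathcal G(u)$.*

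The next estimate is a case of Talagrand's small ball bound [24]. We include the short proof.

**Lemma 2.4** *Let $g$ be a $3$-Lipschitz map from $Y$ to a Euclidean space with $\|g\|\le3$, and let $u$ be a standard Gaussian vector in that space. There is $C_0=C_0(m)$ such that*
$$
\Pr\big(|g(z)^Tu|\le\tau\ \ \forall z\in Y\big)\ge\exp[-C_0\tau^{-m}],\qquad 0<\tau\le1 .
$$

**Proof.** Let $Y_j$ be the set of centers of the $2^{jm}$ dyadic subcubes of side $2^{-j}$. For $z\in Y_j$ with $j\ge1$, let $e_z=g(z)-g(z')$, where $z'$ is the center of the parent cube. For $z\in Y_0$, let $e_z=g(z)$. Then $\|e_z\|\le3\sqrt m\,2^{-j}$.

Choose $J$ with $2^{-J}\le\tau<2^{1-J}$. Suppose that
$$
|e_z^Tu|\le\tfrac16\,2^{-J-|j-J|/2}\qquad\text{for all } j\ge0,\ z\in Y_j .
$$
Summing along nested cubes gives $|g(z)^Tu|\le\tau$ on $Y$.

Write $\pi(t)$ for the standard Gaussian measure of $[-t,t]$, and let $c=1/(18\sqrt m)$. By Lemma 2.3(b) and a passage to the limit, the negative logarithm of the probability of the displayed event is at most
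$$
2^{Jm}\sum_{i\in\mathbb Z}2^{im}\big(-\ln\pi(c\,2^{\,i-|i|/2})\big).
$$
The last factor is $O(1+|i|)$ for $i\le0$ and $O(\exp[-c^22^{i-1}])$ for $i>0$. So the series converges, and $2^{Jm}\le(2/\tau)^m$. ■

Now let $k=h^{-2m/(m+2)}$ and $g(z)=\nabla_w\psi(w,z)$. Let $\mathcal G$ be the centered Gaussian measure whose covariance is $h^2/k$ times the identity.

**Algorithm 2.2** *Obtain $\Psi(w)$ by a solve. Let $P_0$ be the whole space and $I:=\lceil3(C_0+1)k\rceil$. For $i=0,\dots,I-1$ do the following.*

1. *If $K\cap\mathrm{int}\,P_i=\emptyset$, report failure. Otherwise let $d_i$ minimize $\Lambda^*_{P_i}$ over $K$.*
2. *Solve at $w+d_i$ to obtain a maximizer $z_i$. If $\Psi(w+d_i)\le\Psi(w)-h^2$, return $d_i$.*
3. *Evaluate $g(z_i)$ and set $P_{i+1}:=\{d\in P_i:g(z_i)^T(d-d_i)\le0\}$.*

*If no step has been returned, report failure.*

**Lemma 2.5** *Algorithm 2.2 is a step procedure, and it can be run with $O(h^{-2m/(m+2)})$ solves.*

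**Proof.** A solve includes an evaluation, so $2I+1$ solves suffice. Suppose that (2.1) holds and no step is returned. In each round,
$$
\psi(w+d_i,z_i)-\psi(w+d^*,z_i)\ge9h^2 .
$$
Two Taylor expansions about $w$ give $g(z_i)^T(d_i-d^*)\ge6h^2$. In particular $g(z_i)\ne0$. Moreover, the symmetric set
$$
D:=\{u:|g(z)^Tu|\le h^2\ \ \forall z\in Y\}
$$
satisfies $d^*+D\subseteq\mathrm{int}\,P_i$ for every $i$. Thus Step 1 never fails. Put $J_i=\min_K\Lambda^*_{P_i}$, so that $J_0=0$.

We first show that $J_i$ grows. Let $\theta_i=\nabla\Lambda^*_{P_i}(d_i)$. Optimality of $d_i$ gives $\theta_i^T(d-d_i)\ge0$ for $d\in K$. By Lemma 2.3(a) and (c),
$$
\Lambda_{P_{i+1}}(\theta_i)\le\Lambda_{P_i}(\theta_i)+\ln(1-1/e)\le\Lambda_{P_i}(\theta_i)-\tfrac13 .
$$
Hence, for every $d\in K$,
$$
\Lambda^*_{P_{i+1}}(d)\ge\theta_i^Td-\Lambda_{P_{i+1}}(\theta_i)\ge\theta_i^Td_i-\Lambda_{P_i}(\theta_i)+\tfrac13=J_i+\tfrac13 .
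$$
It follows that $J_I\ge(C_0+1)k$.

We next bound $J_I$ from above. For every $\theta$, a translation gives
$$
\exp[\Lambda_{P_I}(\theta)]\ge\exp\Big[\theta^Td^*-\frac{k\|d^*\|^2}{2h^2}\Big]\int_D\exp\big[(\theta-kh^{-2}d^*)^Tu\big]\,d\mathcal G(u).
$$
By symmetry, the integral is at least $\mathcal G(D)$. Apply Lemma 2.4 with $\tau=h\sqrt k=k^{-1/m}$ to get $\mathcal G(D)\ge\exp[-C_0k]$. Therefore
$$
J_I\le\Lambda^*_{P_I}(d^*)\le(C_0+\tfrac12)k,
$$
which is a contradiction. ■

Finally, let $\Psi_\rho(w)=\rho^{-1}\ln\int_Y\exp[\rho\psi(w,z)]\,dz$.

**Lemma 2.6** *There is a step procedure that uses $O(h^{-1}\sqrt{\ln(1/h)})$ values of $(\Psi_\rho,\nabla\Psi_\rho)$, for a suitable $\rho$.*

**Proof.** Let $\rho\ge1$. Integrating over a subcube of side $1/\rho$ that contains a maximizer, we find
$$
\Psi-\rho^{-1}(3\sqrt m+m\ln\rho)\le\Psi_\rho\le\Psi .
$$
Choose $\rho=O(h^{-2}\ln(1/h))$ so that the error is at most $h^2$.

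Under the probability density proportional to $\exp[\rho\psi(w,\cdot)]$, we have $\nabla^2\Psi_\rho=\mathbb E\nabla^2_{ww}\psi+\rho\,\mathrm{Cov}(\nabla_w\psi)$. Thus $\Psi_\rho(w+d)+\frac32\|d\|^2$ is convex on $K$, with a $(6+9\rho)$-Lipschitz gradient. Nesterov's method [21, Theorem 2] calls only points of $K$ and has error $O(\rho h^2/i^2)$ after $i$ iterations. So it finds an $h^2$-minimizer $d$ in $O(\sqrt\rho)$ calls.

Return $d$ if $\Psi_\rho(w+d)\le\Psi_\rho(w)-2h^2$, and fail otherwise. A returned step decreases $\Psi$ by at least $h^2$. Under (2.1),
$$
\Psi_\rho(w+d)\le\Psi(w+d^*)+\tfrac52h^2\le\Psi_\rho(w)-\tfrac{13}2h^2,
$$
so the procedure does not fail. ■

## 3 A lower bound for max functions

We construct a random function with $T$ stages, where in this section $T$ is any positive integer. Each stage has a hidden direction $\xi_t$ and a key $\beta_t$. The direction becomes visible only after much of the key is known, and each bit of the key is stored in the position of a narrow peak. Throughout, $h>0$ is smaller than a constant depending on $m$.

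**Cells and sites.** Fix a $C^\infty$ function $b:\mathbb R^m\to[0,1]$ that is supported in $(-\frac12,\frac12)^m$ and equals $1$ on $[-\frac14,\frac14]^m$. For a cube $C$, let $b_C$ be the copy of $b$ translated and scaled to $C$. The *core* of $C$ is the concentric cube of half the side, so $b_C=1$ on the core.

Divide $Y$ into $2k$ cubes of side $a=1/(2\lfloor h^{-2/(m+2)}\rfloor)$, called *cells*. Label them $C_{j,\sigma}$ with $j=1,\dots,k$ and $\sigma=\pm1$. Divide each core into $L=\lfloor a/(2h)\rfloor^m$ equal cubes, called *sites* and numbered from $1$ to $L$. Sites have side at least $h$, and
$$
k\asymp h^{-2m/(m+2)},\qquad kL\asymp h^{-m},\qquad h\sqrt k\asymp a. \tag{3.1}
$$

**Variables and random data.** Let $N=\lceil128\ln(20T(TkL+2))\rceil$. The variable is
$$
w=(v,u_1,\dots,u_T)\in W:=[-1,1]^k\times([-1,1]^N)^T .
$$
We give it the norm $\|w\|=h(\|v\|^2/k+\sum_t\|u_t\|^2/N)^{1/2}$. After rescaling the coordinates, $W$ is a box in an ordinary Euclidean space.

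For $t=1,\dots,T$, draw independently and uniformly
$$
\xi_t\in\{\pm1\}^N,\qquad\beta_t\in\{\pm1\}^k,\qquad l_t\in\{1,\dots,L\}^k .
$$
Let $\omega_{tj}$ be site number $l_{tj}$ of the cell $C_{j,\beta_{tj}}$. Put
$$
s_t=4\xi_t^Tu_t/N,\qquad c_t=\beta_t^Tv/k,\qquad p_t(z)=\sum_jb_{\omega_{tj}}(z).
$$

**The function.** Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Define
$$
\varphi(s)=\int_0^s\chi(|t|)\,dt,\qquad \kappa(s)=1-\chi(|s|/2),
$$
$$
B_t=1-\chi\Big(\sum_{i<t}\kappa(s_i/2)^2\Big),\qquad A_t=\kappa(s_t)B_t .
$$
If $A_t\neq0$, then $|s_t|<\frac32$ and $|s_i|>2$ for all $i<t$. Hence the $A_t$ have disjoint closed supports. If $|s_t|<1$ and $|s_i|>3$ for all $i<t$, then $A_t=1$. For $z\in\mathbb R^m$, set
$$
H(w,z)=R(v,z)+\sum_{t=1}^TE_t(w,z),
$$
where
$$
R=-\sum_{j,\sigma}\sigma v_j\,b_{C_{j,\sigma}}(z),\qquad
E_t=-M\varphi(s_t)+A_t\big(4p_t(z)-\chi(c_t)(s_t+2)\big).
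$$
Outside $\mathrm{int}\,Y$, the function $H$ does not depend on $z$. So its maxima over $Y$ and over $\mathbb R^m$ agree.

To choose $M$, note that the derivatives of $A_t$ in $s=(s_1,\dots,s_T)$ of any fixed order have norms bounded independently of $t$ and $T$. Indeed, the sum inside $B_t$ has a bounded gradient wherever it is at most $\frac34$, and $B_t$ vanishes elsewhere. The higher derivatives of that sum are diagonal with bounded entries. Since the supports of the $A_t$ are disjoint, we can fix an absolute constant $M$ such that
$$
\partial H/\partial s_i\le-1\quad\text{whenever }|s_i|\ge1. \tag{3.2}
$$

**Lemma 3.1** *Let $r\ge2$ be an integer and $Th^r\le1$. There is $C_1=C_1(m,r)\ge1$ such that, on $W\times\mathbb R^m$, we have $|h^rH|\le C_1Th^r$ and the derivatives of $h^rH$ of orders $1,\dots,r$ have norm at most $C_1$.*

**Proof.** The bound on the value is clear. Near any point, at most one $A_t$, one cell and one site contribute. The linear map $w\mapsto(s,c_t)$ has norm $4/h$, and sites have side at least $h$. Thus the derivative of order $i$ of $\sum_tE_t$ is $O(h^{-i})$ for $i\ge2$ and $O(\sqrt T/h)$ for $i=1$.

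The functional $w\mapsto v_j$ has norm $\sqrt k/h$. By (3.1), the derivative of order $i$ of $R$ is
$$
O(a^{-i}+\sqrt k\,h^{-1}a^{1-i})=O(h^{-2}a^{2-i}).
$$
Multiply these bounds by $h^r$, and use $h\le a\le1$ and $h^{r-1}\sqrt T\le1$. ■

Let $W^*=\{w\in W:|s_t|>3\text{ for all }t\}$.

**Lemma 3.2** *For every $w\in W\setminus W^*$ there is $\bar w\in W$ with $\|\bar w-w\|\le3h$ such that*
$$
\langle\nabla_wH(w,z),\bar w-w\rangle\le-\tfrac14
$$
*for every maximizer $z\in\mathbb R^m$ of $H(w,\cdot)$.*

**Proof.** Suppose first that $1\le|s_i|\le3$ for some $i$. Obtain $\bar w$ by replacing $u_i$ with $\xi_i$. Then $\|\bar w-w\|\le2h$. Along $\bar w-w$, the quantity $s_i$ increases at the rate $4-s_i\ge1$, so (3.2) applies.

Otherwise, let $t$ be the first index with $|s_t|<1$. Near $w$ we have $A_t=1$ and $A_i=0$ for $i\ne t$. Put $\theta=\min_j\beta_{tj}v_j$. The part of $H$ that depends on $z$ is $R+4p_t$. It equals $-\beta_{tj}v_j+4b_{\omega_{tj}}$ on $\omega_{tj}$, and it is at most $1$ off these sites. Hence every maximizer lies in a site $\omega_{tj}$ with $\beta_{tj}v_j=\theta$.

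Obtain $\bar w$ by replacing $v$ with $\beta_t$ and $u_t$ with $\xi_t$. Then $\|\bar w-w\|\le\sqrt8\,h$. The directional derivative at a maximizer is
$$
-\big(M\varphi'(s_t)+\chi(c_t)\big)(4-s_t)-\chi'(c_t)(1-c_t)(s_t+2)-(1-\theta),
$$
which is at most $-\chi(c_t)-(1-\theta)$. If $\theta\le\frac34$, we are done. If $\theta>\frac34$, then $c_t\ge\theta$ gives $\chi(c_t)=1$. ■

We now specify the answer to a solve. Let $z_0$ be a fixed corner of the core of the first cell $C_{j,\sigma}$ that minimizes $\sigma v_j$. If some $A_t$ is positive, let $z_1$ be the center of $\omega_{tj}$ for the first $j$ that minimizes $\beta_{tj}v_j$. The oracle returns $z_1$ if it exists and $H(w,z_1)>H(w,z_0)$, and it returns $z_0$ otherwise. This point is a global maximizer.

**Lemma 3.3** *Suppose that a randomized algorithm makes at most $q_1$ evaluations, $q_2$ solves and $q_3$ sweeps of $H$, where*
$$
\frac{q_1}{kL}+\frac{2q_2}{k}+q_3\le\frac T{2000},
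$$
*and outputs two points of $W$. With probability at least $\frac12$, both points are at distance at least $h\sqrt T/3$ from $W^*$. This holds even if $z$ may range over $\mathbb R^m$ and the calls return derivatives of all orders.*

**Proof.** By conditioning on its random choices, we may assume that the algorithm is deterministic. We stop it if it would exceed its budget. Count the evaluation at the queried point of each solve as a separate call. Charge $1/(kL)$ for an evaluation, $1/k$ for a solve and $1$ for a sweep. The total charge is at most $T/2000$, and there are at most $TkL$ calls.

*(i) An idealized run.* Put
$$
H^t=R+E_1+\dots+E_t,\qquad \hat H^t=H^{t-1}+4B_tp_t .
$$
The idealized run proceeds in phases, starting with phase $1$. In phase $t$, a call at $w$ is *decisive* if it is a sweep or if $c_t(w)>\frac12$. A decisive call is answered from $H^t$ and ends the phase. Every other call is answered from $\hat H^t$, with $B_t$ in place of $A_t$ in the rule for solves. After phase $T$, answers come from $H$.

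Suppose that a call in phase $t$ satisfies
$$
|s_i(w)|\le\tfrac12\quad\text{for all }i\ge t. \tag{3.3}
$$
Then each $E_i$ with $i>t$ vanishes to infinite order at every point $(w,z)$. If also $c_t\le\frac12$, the same is true of $E_t-4B_tp_t$. So the idealized answer is the true answer.

No answer given before the decisive call of phase $i$ involves $\xi_i$. By Hoeffding's inequality, the probability that a given call or output occurs in a phase $t\le i$ and has $|s_i|>\frac12$ is at most $2\exp[-N/128]$. By the choice of $N$ and a union bound, all calls and both outputs satisfy (3.3) with probability at least $\frac9{10}$. On this event the idealized run and the true run coincide.

*(ii) The cost of one phase.* Call a phase of the idealized run *cheap* if it ends after a charge of at most $1/500$, including the decisive call. We claim that each phase is cheap with probability at most $\frac1{10}$.

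Condition on the data of the stages before $t$. These determine the run up to the start of phase $t$. Consider the auxiliary continuation that answers every call from $\hat H^t$ and stops just before the charge of the phase would exceed $1/500$. It contains no sweep, at most $k/500$ solves and at most $kL/500$ evaluations. If phase $t$ is cheap, some call in this continuation has $c_t>\frac12$.

We produce its answers by *exposing* indices $j$, that is, by looking at the pair $(\beta_{tj},l_{tj})$.

- For an evaluation in the interior of site number $l$ of $C_{j,1}$ or $C_{j,-1}$, with $j$ unexposed, test whether $l_{tj}=l$. If so, expose $j$.
- For a solve, go through the pairs $(j,\sigma)$ in increasing order of $\sigma v_j$, breaking ties by $j$. Expose each index met, and stop at the first pair with $\beta_{tj}=\sigma$.

This information determines the answers. Given all of it, the signs $\beta_{tj}$ of the unexposed indices remain independent and uniform.

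In a solve, each newly exposed index stops the scan with probability $\frac12$. So a solve exposes at most two new indices in expectation. Among the first $L/2$ tests of an index, each succeeds with conditional probability at most $2/L$. At most $2k/500$ indices are tested more than $L/2$ times. The expected number of exposed indices is therefore at most $6k/500$. By Markov's inequality, this number exceeds $k/4$ with probability less than $\frac1{20}$.

While at most $k/4$ indices are exposed, $c_t>\frac12$ requires the sum of $\beta_{tj}v_j$ over the unexposed indices to exceed $k/4$. For each call this has conditional probability at most $\exp[-k/32]$. By (3.1), $kL\exp[-k/32]\le\frac1{20}$ for small $h$. This proves the claim.

*(iii) Conclusion.* By Markov's inequality, fewer than $T/4$ phases are cheap with probability at least $\frac35$. The budget allows at most $T/4$ completed phases that are not cheap. Combining this with (i), with probability at least $\frac12$ each output has $|s_i|\le\frac12$ for at least $T/2$ indices. Its distance from $W^*$ is then at least
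$$
\frac h4\cdot\frac52\sqrt{T/2}\ \ge\ \frac{h\sqrt T}3 .\qquad\blacksquare
$$

**Corollary 3.1** *Consider* (P) *in arbitrary dimension under Assumption 2.1 and $|\psi|\le1$. For fixed $m$ and small $\varepsilon$, finding a point within $\varepsilon$ of some $w'$ with $\mathrm{res}(w')\le\varepsilon$ takes*
$$
\Theta(\varepsilon^{-(m+2)})\text{ evaluations},\quad\text{or}\quad\Theta(\varepsilon^{-(4m+4)/(m+2)})\text{ solves},\quad\text{or}\quad\Theta(\varepsilon^{-2})\text{ sweeps}.
$$
*The upper bounds are deterministic. The lower bounds hold for randomized algorithms with success probability $\frac23$.*

**Proof.** For the upper bounds, apply Lemmas 2.1, 2.2 and 2.5 with $h=\varepsilon/20$ and $\Delta=2$.

For the lower bounds, take $h=13C_1\varepsilon$, $T=\lfloor h^{-2}\rfloor$ and $\psi=h^2H/C_1$. This function is admissible by Lemma 3.1. Lemma 3.2 gives $\mathrm{res}\ge h/(12C_1)>\varepsilon$ outside $W^*$. Since $h\sqrt T/3>\varepsilon$, the result follows from Lemma 3.3 and (3.1). ■

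## 4 The complexity of simple bilevel programs

We can now describe, up to constant factors, all budgets that suffice for (CP).

**Theorem 4.1** *For every $m\ge1$ there are $c,C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon,\delta\le\varepsilon_0$. For a budget of $q_1$ evaluations, $q_2$ solves and $q_3$ sweeps, put*
$$
\mathcal B=(\varepsilon\delta)^mq_1+(\varepsilon\delta)^{2m/(m+2)}q_2+q_3 .
$$

(a) *If $\mathcal B\ge C\delta^{-1}\varepsilon^{-2}$, a deterministic algorithm within this budget finds a point within distance $\varepsilon\delta$ of an $(\varepsilon,\delta)$-KKT point, for every $n$ and every instance satisfying Assumption 1.1.*

(b) *If $\mathcal B\le c\,\delta^{-1}\varepsilon^{-2}$, then for every randomized algorithm within this budget there is an instance satisfying Assumption 1.1 on which, with probability at least $\frac12$, the output is at distance at least $c\sqrt\delta>\varepsilon\delta$ from all $(\varepsilon,\delta)$-KKT points.*

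*In* (b), *the data are $C^\infty$, $X$ is a box of dimension polynomial in $1/(\varepsilon\delta)$, and $S(x)\subseteq\mathrm{int}\,Y$ for all $x\in X$. The calls may return derivatives of all orders.*

**Proof.** (a) Let $w=(x,y)$, $W=X\times Y$, $h=\varepsilon\delta/40$ and
$$
\psi(w,z)=\tfrac\delta2F(x,y)+f(x,y)-f(x,z). \tag{4.1}
$$
Assumption 2.1 holds, and $\Psi=\frac\delta2F+f-V\ge0$. Each call to $\psi$ costs at most two calls of the same kind to $(F,f)$.

Pick any $x^0\in X$ and find $y^0$ with $f(x^0,y^0)-V(x^0)\le4h^2\le\delta/2$. One solve or one sweep does this, and so does the grid model of Lemma 2.2. Then $\Psi(w^0)\le\delta$.

By Lemma 2.1, Algorithm 2.1 stops after $O(\delta^{-1}\varepsilon^{-2})$ iterations. Its output is within $h$ of a point $w'$ with $\Psi(w')\le\delta$ and $\mathrm{res}(w')\le\varepsilon\delta/2$. The first inequality gives $f-V\le\delta$ at $w'$. The second gives (1.1) with $\mu=2/\delta$ and $\eta=0$. Its $y$-component also gives
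$$
\mathrm{dist}(0,\nabla_yf+\mathcal N_Y)\le\delta/2+\varepsilon\delta/2\le\delta .
$$
So $w'$ is an $(\varepsilon,\delta)$-KKT point.

One of the three terms of $\mathcal B$ is at least $\mathcal B/3$. Use the corresponding step procedure from Lemma 2.2 or Lemma 2.5.

(b) A bilevel program can have KKT points on every branch of its lower level solutions, so we must make all branches hard. We place two copies of $H$ in $Y$. Whichever copy contains $y$, the KKT conditions will force approximate stationarity of the other one.

Let $Y_+=[0,\frac12]^m$ and $Y_-=[\frac12,1]^m$. For $\sigma=\pm1$, let $Y'_\sigma$ be the core of $Y_\sigma$, and let $\iota_\sigma$ be the translation and dilation that maps the core of $Y'_\sigma$ onto $Y$. With $H$ and $W$ from Section 3, write $\psi=h^2H$ and $\Psi=\max_z\psi$. For
$$
x=(\tau,w_+,w_-)\in X:=[-1,1]\times W\times W,
$$
define
$$
\begin{aligned}
F(x,y)&=\tfrac12-c_0\tau\sum_\sigma\sigma\,b_{Y_\sigma}(y),\\
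f(x,y)&=c_0\sum_\sigma\Big(b_{Y_\sigma}(y)\big(\sigma D\tau-\psi(w_\sigma,\iota_\sigma y)\big)-b_{Y'_\sigma}(y)\Big).
\end{aligned}
$$
By Lemma 3.1, there is $c_0=c_0(m)\in(0,\frac12]$ such that Assumption 1.1 holds whenever $0\le D\le1$ and $Th^2\le1$. We choose
$$
D=\delta/c_0,\qquad h=50\varepsilon\delta/c_0^2,\qquad T=\lfloor D/(4C_1h^2)\rfloor .
$$
For small $\varepsilon_0$ we have $D\le\frac14$, $\varepsilon\le c_0/2$ and $T\asymp\delta^{-1}\varepsilon^{-2}$. Also $|\psi|\le D/4$.

*Location of nearly feasible points.* On $Y'_\sigma$,
$$
F=\tfrac12-c_0\sigma\tau,\qquad f=c_0\big(\sigma D\tau-\psi(w_\sigma,\iota_\sigma y)-b_{Y'_\sigma}(y)\big). \tag{4.2}
$$
The minimum of $f(x,\cdot)$ on this cube is $V_\sigma=c_0(\sigma D\tau-\Psi(w_\sigma)-1)$. Outside the interiors of the two cubes $Y'_\sigma$ we have $f\ge-\frac54c_0D$, and hence
$$
f-\min_\sigma V_\sigma\ge c_0(1-\tfrac32D)>\delta .
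$$
Thus $V=\min_\sigma V_\sigma$, and every $y$ with $f(x,y)-V(x)\le\delta$ lies in some $\mathrm{int}\,Y'_\sigma$. In particular $S(x)\subseteq\mathrm{int}\,Y$. If $z\in S(x)\cap Y'_\sigma$, then $\iota_\sigma z$ maximizes $\psi(w_\sigma,\cdot)$.

*The KKT conditions.* Let $(x,y)$ be an $(\varepsilon,\delta)$-KKT point with $y\in\mathrm{int}\,Y'_\sigma$. We claim that $w_{-\sigma}\in W^*$. First,
$$
\delta\ge V_\sigma-V_{-\sigma}\ge2\delta\sigma\tau-\delta/2 .
$$
So $\sigma\tau\le\frac34$, and the $\tau$-component of $\nu$ in (1.1) satisfies $\sigma\nu_\tau\le0$.

Write $\zeta$ as a convex combination $\sum_i\pi_i\nabla_xf(x,z_i)$ with $z_i\in S(x)$. Let $\alpha$ be the total weight of the points $z_i$ that lie in $Y'_{-\sigma}$. By (4.2), $\nabla_yf$ does not depend on $\tau$ or $w_{-\sigma}$ near $(x,y)$. Hence $\eta$ does not enter these components of (1.1).

The $\tau$-component, multiplied by $\sigma$, is $-c_0+2\delta\mu\alpha+\sigma\nu_\tau$. It is at least $-\varepsilon\ge-c_0/2$, so
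$$
\mu\alpha\ge c_0/(4\delta). \tag{4.3}
$$
The $w_{-\sigma}$-component is
$$
\mu c_0\sum_{z_i\in Y'_{-\sigma}}\pi_i\nabla_w\psi(w_{-\sigma},\iota_{-\sigma}z_i)+\nu',\qquad\nu'\in\mathcal N_W(w_{-\sigma}).
$$
If $w_{-\sigma}\notin W^*$, take its inner product with the direction from Lemma 3.2. This gives $\mu\alpha c_0h^2/4\le3h\varepsilon$. With (4.3) we obtain $h\le48\varepsilon\delta/c_0^2$, which contradicts the choice of $h$. The claim follows.

*Counting calls.* Each call to $(F,f)$ can be answered by at most two calls of the same kind to $H$, at $w_+$ and $w_-$. For a solve, we obtain both maximizers and keep the one with the smaller $V_\sigma$.

By (3.1), Lemma 3.3 applies if $c$ is small. With probability at least $\frac12$, both components $w_\pm$ of the output are then at distance at least $h\sqrt T/3\asymp\sqrt\delta$ from $W^*$. By averaging, this holds for some fixed value of the random data. Decreasing $c$ and then $\varepsilon_0$ if necessary, we obtain (b). The dimension is $n=1+2(k+TN)$. ■

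The multiplier $2/\delta$ in part (a) grows as $\delta\to0$. Without a constraint qualification, limits of the computed points therefore need not be exact KKT points.

The lower bound, however, does not come from a failure of partial calmness. On the instances of part (b), the function $F+\delta^{-1}(f-V)$ is bounded below on $X\times Y$ by the optimal value of (SBP). This is clear at points where $f-V>\delta$. Otherwise $y\in Y'_\sigma$ for some $\sigma$. Decreasing $\sigma\tau$ by at most $(f-V)/(2\delta)$ then achieves $V_\sigma\le V_{-\sigma}$, and this is possible within $X$ because equality occurs at some $|\tau|\le\frac14$. After that, $y$ can be moved to a lower level solution in $Y'_\sigma$ without changing $F$. So these instances are partially calm at their global solutions, with modulus $1/\delta$.

We next compare smoothing with solving.

**Theorem 4.2** *Let Assumption 1.1 hold and $0<\varepsilon,\delta\le\varepsilon_0$. A point within $\varepsilon\delta$ of an $(\varepsilon,\delta)$-KKT point can be found with one solve and*
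$$
O\big(\delta^{-1}\varepsilon^{-2}\,(\varepsilon\delta)^{-1}\sqrt{\ln(1/(\varepsilon\delta))}\big)
$$
*evaluations and values of $(\gamma_\rho,\nabla\gamma_\rho)$. For $m\ge3$, every randomized algorithm that uses only evaluations and solves, and succeeds with probability $\frac23$ in all dimensions $n$, needs in the worst case more calls by a factor of order at least*
$$
(\varepsilon\delta)^{-(m-2)/(m+2)}\big/\sqrt{\ln(1/(\varepsilon\delta))}.
$$

**Proof.** For the function (4.1) we have $\Psi_\rho=\frac\delta2F+f-\gamma_\rho$. Use the solve to find $y^0$, and repeat the proof of Theorem 4.1(a) with the step procedure of Lemma 2.6. By Theorem 4.1(b), an algorithm with $q_3=0$ must have
$$
q_1+q_2\ge c\,\delta^{-1}\varepsilon^{-2}(\varepsilon\delta)^{-2m/(m+2)} .
$$
Dividing the two bounds gives the stated factor. ■

Additional smoothness lowers the exponents. The last theorem shows that the number of evaluations is still the number of sweeps multiplied by the cost of a grid search.

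**Theorem 4.3** *Let $r\ge2$ be an integer. Suppose that $F$ and $f$ are $C^r$, that $0\le F\le1$, and that their derivatives of orders $1,\dots,r$ have norm at most $1$ on $X\times Y$. Let evaluations and sweeps return derivatives up to order $r-1$, and put $h_r=(\varepsilon\delta)^{1/(r-1)}$. For fixed $m$ and $r$, small $\varepsilon,\delta$ and unrestricted $n$, finding a point within $h_r$ of an $(\varepsilon,\delta)$-KKT point takes*
$$
\Theta(\delta h_r^{-r})\text{ sweeps}\qquad\text{or}\qquad\Theta(\delta h_r^{-r-m})\text{ evaluations}.
$$
*The upper bounds are deterministic. The lower bounds hold for randomized algorithms with success probability $\frac23$.*

**Proof.** For the upper bounds, replace $h^2$ by $h^r$ in Definition 2.1. In Lemma 2.2 use Taylor polynomials of degree $r-1$. Their error is at most $\frac3{r!}(\frac54)^{r/2}h^r\le2h^r$, so the same test gives a step procedure. In Lemma 2.1 use the penalty $10h^{r-2}\|d\|^2$. This gives at most $\Delta h^{-r}+1$ iterations and $\mathrm{res}(w')\le20h^{r-1}$. The proof of Theorem 4.1(a) now applies with $h^{r-1}=\varepsilon\delta/40$.

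For the lower bounds, use the construction of Theorem 4.1(b) with
$$
\psi=h^rH,\qquad h^{r-1}=50\varepsilon\delta/c_0^2,\qquad T=\lfloor D/(4C_1h^r)\rfloor .
$$
By Lemma 3.1, the instance is admissible for a suitable $c_0=c_0(m,r)$. Inequality (4.3) is unchanged. If $w_{-\sigma}\notin W^*$, Lemma 3.2 gives $\mu\alpha c_0h^r/4\le3h\varepsilon$, which is again a contradiction.

Finally, $T\asymp\delta h_r^{-r}=1/(\varepsilon h_r)$ is large, so $h\sqrt T/3>h_r$. Lemma 3.3 and (3.1) complete the proof. ■
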